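\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\hh}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\err}{\mathcal E}
\newcommand{\marg}{\rho_{\X}}
\newcommand{\fd}{f^\dagger}
\newcommand{\fh}{\hat f}
\newcommand{\fb}{\bar f}
\newcommand{\Dh}{\hat D}
\newcommand{\Th}{\hat T}
\newcommand{\Oh}{\widehat\Omega}
\newcommand{\nor}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Sharp Regularization Thresholds for\\ Nonparametric Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variable selection by kernel least squares with a penalty on the empirical norms of the partial derivatives. Rosasco, Villa, Mosci, Santoro and Verri proved that this estimator asymptotically retains every relevant variable if its regularization parameter satisfies $\tau_n\to0$ and $n^{1/4}\tau_n\to\infty$. We determine exactly when their conclusion holds. Under the same assumptions, it holds for every kernel and distribution if and only if $\tau_n\to0$ and $\liminf n^{2/3}\tau_n>0$. For well specified problems the exponent $2/3$ becomes $1$. In the same ranges, a threshold computed from the kernel matrices recovers the relevant set exactly, provided that derivatives are identifiable, as they are when the inputs have a density. No source or irrepresentable condition is needed. Without identifiability, no selection rule can be consistent for all problems. We also treat targets outside the hypothesis space and give a finite sample bound.
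\end{abstract}

\section{Introduction}

In many regression problems a large number of variables is measured, while the response depends on a few of them. For linear and additive models, sparsity inducing penalties give a well understood way of finding these variables. For general nonlinear models, Rosasco, Villa, Mosci, Santoro and Verri \cite{RVMSV} proposed to score a variable by the norm of the corresponding partial derivative, and to penalize the sum of the scores over a reproducing kernel Hilbert space (RKHS). Their estimator, called DENOVAS, solves a convex problem and places no restriction on how the variables interact.

Their selection theorem \cite[Theorem 5]{RVMSV} says that DENOVAS is a \emph{safe filter}: with probability tending to one, it loses no relevant variable. The input distribution is arbitrary and the model may be misspecified. The theorem has three limitations. The regularization parameter must decay more slowly than $n^{-1/4}$, which excludes the values between $n^{-1}$ and $n^{-1/2}$ commonly used for prediction. Nothing is said about irrelevant variables. Finally, the risk must have a minimizer in the RKHS, which for the Gaussian kernel typically rules out sparse targets.

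We address all three. We replace the condition on the parameter by a necessary and sufficient one, whose boundary is $n^{-2/3}$. We obtain exact recovery in this whole range by means of a data driven threshold, and show that the one extra assumption we use cannot be dropped for any method. We also prove a version of the safe filter property that requires no risk minimizer. The common idea is to estimate the derivatives directly, without passing through convergence in the RKHS norm.

Section \ref{sec:setting} introduces the problem and reviews the literature. Section \ref{sec:approach} explains the approach and lists the results, which are stated formally in Section \ref{sec:cons} and discussed in Section \ref{sec:disc}. The appendices contain the proofs.

\section{Problem Setting and Previous Work}\label{sec:setting}

Let $(x_i,y_i)_{i=1}^n$ be independent draws from a probability measure $\rho$ on $\X\times\R$, where $\X\subseteq\R^d$ lies in the closure of its interior. We write $\marg$ for the marginal, $f_\rho$ for the regression function, and $\err(f)=\E(y-f(x))^2$ for the risk. Let $\hh$ be the RKHS of a smooth kernel $k$, with norm $\nor{\cdot}$. We put $\partial_a=\partial/\partial x^a$, $\nor{v}_n^2=\frac1n\sum_iv_i^2$, and
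\[
\Dh_af=(\partial_af(x_i))_{i=1}^n,\qquad
\Oh(f)=\sum_{a=1}^d\nor{\Dh_af}_n,\qquad
\Omega(f)=\sum_{a=1}^d\nor{\partial_af}_{L^2(\marg)}.
\]
Throughout, $\nu>0$ is fixed and $(\tau_n)$ is a deterministic positive sequence. The DENOVAS estimator is\footnote{Parts of \cite{RVMSV} use $2\Oh$ in place of $\Oh$. This amounts to replacing $(\tau,\nu)$ by $(2\tau,\nu/2)$ and changes none of the ranges below. Theorem numbers refer to the arXiv version.}
\begin{equation}\label{eq:est}
\fh=\operatorname*{argmin}_{f\in\hh}\Big\{\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\tau_n\big(\Oh(f)+\nu\nor f^2\big)\Big\},
\end{equation}
and it selects the set $\hat R=\{a:\nor{\Dh_a\fh}_n>0\}$. We call $\nor{\Dh_a\fh}_n$ the \emph{score} of variable $a$, and we write $\lambda=\nu\tau_n$.

\paragraph{Selection with kernels.}
In \cite{RVMSV} the safe filter property is deduced from convergence of $\fh$ in $\hh$, under the conditions $\tau_n\to0$ and $\sqrt n\,\tau_n^2\to\infty$. Structured versions of the penalty and another solver appear in \cite{GKM}. The methods of \cite{YX,YLW} learn a sparse gradient field instead.

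The closest selection results are those of \cite{HWL,Matsui}. He, Wang and Lv \cite{HWL} threshold the empirical derivative norms of kernel ridge regression and prove exact recovery, allowing $d$ to grow. They assume a source condition: $f_\rho$ lies in the range of the $r$-th power of the kernel integral operator, with $r\in(1/2,1]$. They take $\lambda=n^{-1/(2r+1)}$, and their threshold depends on $r$. See \cite{HGF} for other losses. Matsui et al.\ \cite{Matsui} apply a nonnegative garrote to an estimator that converges in $\hh$. They use power series kernels, and their penalty must dominate a convergence rate of the first stage. Both analyses rest on convergence in $\hh$.

\paragraph{Other nonparametric approaches.}
Selection by local polynomials, Fourier coefficients and Gaussian process priors is studied in \cite{BL,CD,JT}, under regularity assumptions on the design and the target. Rates for derivatives of kernel ridge regression under smoothness assumptions are given in \cite{FS,LL,HL}. Our question is of a different kind. We keep the generality of \cite{RVMSV} and ask which sequences $(\tau_n)$ work for every problem.

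\section{Selection Beyond Norm Convergence}\label{sec:approach}

\subsection{Controlling the Partial Derivatives}

Let $\fd$ be the target function, defined in Section \ref{sec:ass}, and let $\Th$ be the empirical covariance operator. The optimality condition for \eqref{eq:est} gives
\[
\fh-\fd=\zeta-\lambda(\Th+\lambda)^{-1}(\fd+\hat g),
\]
where $\hat g$ is a bounded subgradient term and $\zeta$ is the noise term of ridge regression. The usual bound on $\nor\zeta$ has order $1/(\sqrt n\,\lambda)$, and it is useless below $\lambda=n^{-1/2}$. However, differentiation is a Hilbert--Schmidt operator from $\hh$ to $L^2(\marg)$. For this reason the random fluctuation of the derivatives of $\zeta$ is at most of order $1/\sqrt{n\lambda}$.

Under misspecification $\zeta$ also has a systematic part, because the residual $y-\fd(x)$ may be correlated with the leverage of $x$. This part can have size $1/(n\lambda^{3/2})$, and we show that it can cancel the derivative of a relevant variable. This is the origin of the exponent $2/3$. The leverage bias is known for ordinary least squares in growing dimension, and our second order expansion is a regularized version of the one used by Chang, Kuchibhotla and Rinaldo \cite{CKR}.

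To discard variables we need an observable error scale. Consider the $n\times n$ matrices
\[
\mathrm K_{ij}=\tfrac1nk(x_i,x_j),\qquad
[\mathrm Z_a]_{ij}=\tfrac1n\tfrac{\partial k}{\partial s^a}(x_i,x_j),\qquad
[\mathrm L_{a,a}]_{ij}=\tfrac1n\tfrac{\partial^2k}{\partial s^a\partial t^a}(x_i,x_j),
\]
where $k=k(s,t)$. They are already formed by the solver of \cite{RVMSV}. We define
\begin{equation}\label{eq:rule}
\hat\sigma_a^2=\operatorname{tr}\big(\mathrm L_{a,a}-\mathrm Z_a(\mathrm K+\lambda I)^{-1}\mathrm Z_a^T\big),\qquad
\tilde R=\big\{a:\nor{\Dh_a\fh}_n^2>\hat\sigma_a+n^{-1/6}\big\}.
\end{equation}
In Gaussian process terms, $\hat\sigma_a^2$ is the posterior variance of the $a$-th derivative, averaged over the inputs. The interpretation of posterior variances as worst case errors is classical \cite{KHSS}, and thresholding the scores follows \cite{HWL}. What we prove is that the error of the score is $O_P(\hat\sigma_a+n^{-1/6})$, however slowly this quantity tends to zero. Its square root therefore separates relevant from irrelevant variables.

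\subsection{Main Results}

\begin{enumerate}
\item The set $\hat R$ is a safe filter for every problem if and only if
\begin{equation}\label{eq:T1}
\tau_n\to0\quad\text{and}\quad\liminf_{n\to\infty}n^{2/3}\tau_n>0 .
\end{equation}
It is a safe filter for every well specified problem if and only if
\begin{equation}\label{eq:T2}
\tau_n\to0\quad\text{and}\quad\liminf_{n\to\infty}n\tau_n>0 .
\end{equation}
Both ranges include their boundary (Theorems \ref{th:main} and \ref{th:well}).
\item When derivatives are identifiable, the same conditions are necessary and sufficient for $\tilde R$ to recover the relevant set exactly (Theorem \ref{th:exact}). Without identifiability, no rule does so for all problems (Theorem \ref{th:imp}).
\item Variables that matter on a region where the inputs have a density bounded below are retained under \eqref{eq:T2}, even if the risk has no minimizer in $\hh$ (Theorem \ref{th:out}).
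\item All scores obey a simultaneous finite sample bound in which the number of relevant variables appears in place of $d$ (Theorem \ref{th:finite}).
\end{enumerate}

\section{Consistency for Variable Selection}\label{sec:cons}

\subsection{Basic Assumptions}\label{sec:ass}

Let $k_x=k(x,\cdot)$ and $\psi_{a,x}=\partial k(s,\cdot)/\partial s^a|_{s=x}$. For a $C^2$ kernel, $\psi_{a,x}\in\hh$ and $\partial_af(x)=\scal f{\psi_{a,x}}$ \cite{Zhou}. The hypotheses of \cite[Theorem 5]{RVMSV} are the following.
\begin{itemize}
\item[\bf{[A1]}] $\sup_x\nor{k_x}\le\kappa_1<\infty$.
\item[\bf{[A2]}] $k\in C^2(\X\times\X)$ and $\sup_{a,x}\nor{\psi_{a,x}}\le\kappa_2<\infty$.
\item[\bf{[A3]}] $|y|\le M<\infty$ almost surely.
\item[\bf{[A4]}] The risk $\err$ attains its infimum over $\hh$.
\end{itemize}

\begin{definition}
A \emph{problem} is a triple $(\X,k,\rho)$ satisfying A1--A4. Its target $\fd$ is the minimizer of $\Omega(f)+\nu\nor f^2$ among the minimizers of $\err$ in $\hh$. Its set of relevant variables is $R_\rho=\{a:\nor{\partial_a\fd}_{L^2(\marg)}>0\}$. The problem is \emph{well specified} if $f_\rho=\fd$ holds $\marg$-almost everywhere.
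\end{definition}

For exact recovery we use one more condition, which concerns only $k$ and $\marg$.
\begin{itemize}
\item[\bf{[A5]}] (Identifiability.) If $f\in\hh$ vanishes $\marg$-almost everywhere, so do $\partial_1f,\dots,\partial_df$.
\end{itemize}
It holds for every kernel if $\marg$ is given by a Lebesgue density on the interior of $\X$, since the gradient of a $C^1$ function vanishes almost everywhere on its zero set. It also holds whenever $\hh$ embeds injectively in $L^2(\marg)$.

\subsection{Retaining the Relevant Variables}

Our main theorem gives the exact range of validity of the safe filter property.

\begin{theorem}\label{th:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The sequence $(\tau_n)$ satisfies \eqref{eq:T1}.
\item[(b)] For every problem and every $a$, $\nor{\Dh_a(\fh-\fd)}_n\to0$ in probability.
\item[(c)] For every problem, $\PP(R_\rho\subseteq\hat R)\to1$.
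\end{enumerate}
If (a) fails, there is a problem with $d=2$ and a $C^\infty$ kernel, satisfying A5, for which $\liminf_n\PP(R_\rho\subseteq\hat R)=0$.
\end{theorem}

For well specified problems the leverage bias is absent and the range is larger. This covers every problem for which $\hh$ is dense in $L^2(\marg)$.

\begin{theorem}\label{th:well}
Statements (b) and (c), restricted to well specified problems, are each equivalent to \eqref{eq:T2}. If \eqref{eq:T2} fails, there is a well specified problem with $d=2$ and a $C^\infty$ kernel, satisfying A5, for which $\liminf_n\PP(R_\rho\subseteq\hat R)\le5/6$.
\end{theorem}

Sufficiency is proved in Appendix \ref{app:upper} and necessity in Appendix \ref{app:lower}. The counterexamples depend on the sequence $(\tau_n)$, and a particular kernel may tolerate smaller parameters.

Assumption A4 can be restrictive. Every function in the Gaussian RKHS extends to an analytic, square integrable function on $\R^d$. If one of its partial derivatives vanishes on an open set, the function is therefore zero. For uniform inputs on a cube, A4 thus excludes every nonzero sparse regression function. The next theorem covers this case. Let $f_\hh$ be the projection of $f_\rho$ on the closure of $\hh$ in $L^2(\marg)$, so that $f_\hh=f_\rho$ when $\hh$ is dense.

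\begin{theorem}\label{th:out}
Assume A1--A3 and \eqref{eq:T2}. Let $U\subseteq\X$ be an open subset of $\R^d$ on which $\marg$ dominates a positive multiple of Lebesgue measure. Suppose that the distributional derivative $\partial_af_\hh$ is not zero on $U$. Then there is $\gamma>0$ such that
\[
\PP\big(\nor{\Dh_a\fh}_n\ge\gamma\big)\to1 .
\]
In particular $\PP(a\in\hat R)\to1$, and under A5 also $\PP(a\in\tilde R)\to1$.
\end{theorem}

The function $f_\hh$ need not even be continuous.

\subsection{Discarding the Irrelevant Variables}

The reverse inclusion was left open in \cite{RVMSV}. We obtain it for the thresholded set $\tilde R$. We do not claim it for $\hat R$ itself.

\begin{theorem}\label{th:exact}
The convergence
\[
\PP(\tilde R=R_\rho)\to1
\]
holds for every problem satisfying A5 if and only if \eqref{eq:T1} holds. It holds for every well specified problem satisfying A5 if and only if \eqref{eq:T2} holds.
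\end{theorem}

For example, \eqref{eq:est} and \eqref{eq:rule} with $\tau_n=n^{-2/3}$ form a single procedure, involving no unknown constant, that is selection consistent for all identifiable problems. Condition \eqref{eq:T1} remains necessary if only marginals with a density are considered (Remark \ref{rem:dens}).

The safe filter property does not need A5, so one may ask whether some other rule achieves exact recovery without it. No rule does.

\begin{theorem}\label{th:imp}
There is a $C^\infty$ kernel on $\R\times[-1,1]$, satisfying A1 and A2, with the following property. Let $S_n\subseteq\{1,2\}$ be any selection rule such that $\PP(R_\rho\subseteq S_n)\to1$ for all well specified problems with this kernel. Then there is a well specified problem with this kernel, satisfying A5, for which
\[
\liminf_{n\to\infty}\PP(S_n\subseteq R_\rho)=0 .
\]
\end{theorem}

\subsection{Finite Samples and Sparsity}

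For $\lambda$ of order $n^{-1/2}$ or larger, the quantities $\hat\sigma_a$ also give useful simultaneous error bars.

\begin{theorem}\label{th:finite}
Consider any problem, any $n$, any $\tau_n>0$ and $\eta\in(0,1)$. Put $B=M+\kappa_1\nor\fd$ and
\[
\Gamma=\nor\fd+\frac{|R_\rho|\,\kappa_2}{2\nu}+\frac{B\kappa_1\big(1+\sqrt{2\log(1/\eta)}\big)}{\sqrt n\,\lambda}.
\]
With probability at least $1-\eta$, we have $\nor{\Dh_a(\fh-\fd)}_n\le\Gamma\hat\sigma_a$ for all $a=1,\dots,d$.
\end{theorem}

On this event, $\tilde R$ contains no irrelevant variable with $\hat\sigma_a\le\Gamma^{-2}$. The bounds in \cite[Appendix C]{RVMSV} contain a term proportional to $d/n^{1/4}$, whereas $d$ does not appear explicitly here. The dimension still acts through the kernel constants and $\hat\sigma_a$, so the theorem does not assert a sample complexity logarithmic in $d$.

\section{Discussion}\label{sec:disc}

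We have found the exact amount of regularization under which the derivative penalty retains the relevant variables of every problem. Random fluctuations set the limit at $n^{-1}$, and misspecification raises it to $n^{-2/3}$. Within these limits, identifiability of the derivatives is enough for exact recovery. Some questions are not addressed here.
\begin{itemize}
\item Our sequences $(\tau_n)$ are deterministic. A parameter chosen by validation would require bounds that are uniform in $\tau$.
\item Theorem \ref{th:out} gives only one inclusion. The other would require an observable error scale for targets outside $\hh$.
\item A correction of the leverage bias, as in \cite{CKR}, might enlarge the range \eqref{eq:T1} for a modified estimator.
\end{itemize}

\appendix

\section{Operators and Comparison with Ridge Regression}\label{app:tools}

We assume A1--A3. The space $\hh$ is separable because $k$ is continuous. Define
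\[
T=\E\,k_x\otimes k_x,\qquad C_a=\E\,\psi_{a,x}\otimes\psi_{a,x},
\]
and let $\Th$ and $\hat C_a$ be the corresponding sample averages. A variance computation in the Hilbert--Schmidt norm shows that $\nor{\Th-T}$ and $\nor{\hat C_a-C_a}$ are $O_P(n^{-1/2})$. We set
\[
A=\Th+\lambda,\qquad \Pi=\lambda A^{-1},\qquad \fb=A^{-1}\frac1n\sum_iy_ik_{x_i}.
\]
Thus $0\preceq\Pi\preceq I$, and $\fb$ is the ridge estimator.

Let $N=\ker T$, the space of functions in $\hh$ that vanish $\marg$-almost everywhere. Let $P$ be the orthogonal projection on $N$, and $Q=I-P$. Since $\E\nor{Pk_x}^2=\operatorname{tr}(PT)=0$, almost surely $Pk_{x_i}=0$ for all $i$. Hence $P\fb=0$, and $Q$ commutes with $\Th$ and $\Pi$.

With $\hat Sf=(f(x_i))_i$, we have $\Pi=I-\hat S^*(\mathrm K+\lambda I)^{-1}\hat S$. This gives the first identity below. The second is a definition:
\[
\hat\sigma_a^2=\frac1n\sum_i\nor{\Pi^{1/2}\psi_{a,x_i}}^2,\qquad
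\tilde\sigma_a^2=\frac1n\sum_i\nor{\Pi^{1/2}Q\psi_{a,x_i}}^2 .
\]
By the Cauchy--Schwarz inequality, the operator norms from $\hh$ to $(\R^n,\nor\cdot_n)$ satisfy
\begin{equation}\label{eq:cs}
\nor{\Dh_a}\le\kappa_2,\qquad \nor{\Dh_a\Pi^{1/2}}\le\hat\sigma_a,\qquad \nor{\Dh_aQ\Pi^{1/2}}\le\tilde\sigma_a .
\end{equation}
If $(h_j)$ is an orthonormal basis of $N$, then $\E\nor{P\psi_{a,x}}^2=\sum_j\nor{\partial_ah_j}^2_{L^2(\marg)}$. Therefore
\begin{equation}\label{eq:a5}
\text{under A5, almost surely}\quad \Dh_a=\Dh_aQ\quad\text{and}\quad\hat\sigma_a=\tilde\sigma_a .
\end{equation}

\begin{lemma}\label{lem:kkt}
A function $f\in\hh$ equals $\fh$ if and only if $f=\fb-\Pi\hat g$ for some $\hat g$ with $2\nu\hat g\in\partial\Oh(f)$. Any such $\hat g$ has the form $\frac1{2\nu}\sum_a\Dh_a^*v_a$ with $\nor{v_a}_n\le1$. In particular, $\nor{\fh-\fb}\le\nor{\hat g}\le d\kappa_2/(2\nu)$.
\end{lemma}

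\begin{proof}
The smooth part of \eqref{eq:est} has gradient $2A(f-\fb)$. The optimality condition is thus $0\in2A(f-\fb)+\tau_n\partial\Oh(f)$, which is the first claim. The form of $\hat g$ follows from the sum and chain rules for subdifferentials of continuous convex functions.
\end{proof}

The next lemma requires no lower bound on $\lambda$.

\begin{lemma}\label{lem:van}
If $\lambda\to0$, the following quantities tend to zero in probability: $\scal{Qu}{\Pi Qu}$ for each fixed $u\in\hh$, each $\tilde\sigma_a$, and $\nor{Q(\fh-\fb)}$.
\end{lemma}

\begin{proof}
Fix $\mu>0$ and let $\Pi_\mu=\mu(T+\mu)^{-1}$. Once $\lambda\le\mu$, spectral calculus and the resolvent identity give
\[
\Pi\preceq\mu(\Th+\mu)^{-1}\preceq\Pi_\mu+\mu^{-1}\nor{\Th-T}\,I .
\]
Hence $\scal{Qu}{\Pi Qu}\le\scal{Qu}{\Pi_\mu Qu}+o_P(1)$. By the law of large numbers we also have
\[
\tilde\sigma_a^2\le\E\scal{Q\psi_{a,x}}{\Pi_\mu Q\psi_{a,x}}+o_P(1).
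\]
As $\mu\to0$, the operators $\Pi_\mu Q$ tend strongly to zero. Dominated convergence now proves the first two claims. Finally, Lemma \ref{lem:kkt} and the adjoint of the last bound in \eqref{eq:cs} give $\nor{Q(\fh-\fb)}=\nor{\Pi Q\hat g}\le\sum_a\tilde\sigma_a/(2\nu)$.
\end{proof}

\section{Proofs of Section \ref{sec:cons}: Positive Results}\label{app:upper}

Under A4, let $\varepsilon_i=y_i-\fd(x_i)$. Then $|\varepsilon_i|\le B=M+\kappa_1\nor\fd$, and the normal equation for $\fd$ reads $\E\,\varepsilon_ik_{x_i}=0$. Put
\[
\xi=\frac1n\sum_i\varepsilon_ik_{x_i},\qquad \zeta=A^{-1}\xi=Q\zeta .
\]
Since $\fb=A^{-1}(\Th\fd+\xi)$, Lemma \ref{lem:kkt} yields
\begin{equation}\label{eq:dec}
\fh-\fd=\zeta-\Pi(\fd+\hat g).
\end{equation}
We first bound the derivatives of the noise term. For positive random $t_n$, the notation $O_P(t_n)$ means that the ratio to $t_n$ is bounded in probability.

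\begin{lemma}\label{lem:noise}
Consider a problem. Assume either \eqref{eq:T1}, or that the problem is well specified and \eqref{eq:T2} holds. Then $\nor{\Dh_a\zeta}_n=O_P(\tilde\sigma_a+n^{-1/6})$.
\end{lemma}

\begin{proof}
\emph{The well specified case.} Given the inputs, the $\varepsilon_i$ are independent and centered, with variances at most $M^2$. For any $u\in\hh$ depending only on the inputs,
\[
\E\big[\scal u\zeta^2\mid x_1,\dots,x_n\big]\le\frac{M^2}n\scal{Qu}{A^{-1}\Th A^{-1}Qu}\le\frac{M^2}{n\lambda}\scal{Qu}{\Pi Qu}.
\]
Averaging over $u=\psi_{a,x_i}$ bounds the conditional mean of $\nor{\Dh_a\zeta}_n^2$ by $M^2\tilde\sigma_a^2/(n\lambda)$. The conditional Markov inequality gives the claim.

\emph{The general case.} If $T=0$ then $\zeta=0$, so assume $T\ne0$. Let $A_0=T+\lambda$ and $L=\kappa_1^2/\lambda$. For large $n$ we have $1\le L\le n$. Define
\[
V_i=\varepsilon_iA_0^{-1}k_{x_i},\qquad
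U_i=A_0^{-1/2}(k_{x_i}\otimes k_{x_i}-T),\qquad
\ell_i=\nor{A_0^{-1/2}k_{x_i}}^2\le L .
\]
Both $V_i$ and $U_i$ are centered. The resolvent identity $A^{-1}=A_0^{-1}-A^{-1}(\Th-T)A_0^{-1}$ gives
\begin{equation}\label{eq:res}
\zeta=\zeta_0-\lambda^{-1/2}\Pi^{1/2}\big(A^{-1/2}A_0^{1/2}\big)W,\qquad
\zeta_0=\frac1n\sum_jV_j,\quad W=\frac1{n^2}\sum_{i,j}U_iV_j .
\end{equation}

\emph{Step 1: the linear term.} By symmetry, $\E\nor{\Dh_a\zeta_0}_n^2=\E\scal{\psi_{a,x_1}}{\zeta_0}^2$. Given $(x_1,y_1)$, the vectors $V_2,\dots,V_n$ are independent and centered, so all cross terms vanish. Also $\E\,V_2\otimes V_2\preceq B^2A_0^{-1}TA_0^{-1}\preceq(B^2/\lambda)I$. Thus
\begin{equation}\label{eq:lin}
\E\nor{\Dh_a\zeta_0}_n^2\le\frac{B^2\kappa_1^2\kappa_2^2}{n^2\lambda^2}+\frac{B^2\kappa_2^2}{n\lambda}\le\frac{2B^2\kappa_2^2}{n\lambda}.
\end{equation}

\emph{Step 2: the off-diagonal part of $W$.} For $i\ne j$, the vector $U_iV_j$ has mean zero given either of its two observations. Terms with different unordered index pairs are therefore orthogonal in $L^2$. Bounding a variance by a second moment, we get
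\[
\E\nor{U_1V_2}^2\le\E\big[\ell_1\scal{k_{x_1}}{V_2}^2\big]\le L\,\E\scal{V_2}{TV_2}\le LB^2\,\E\ell_2\le B^2L^2 .
\]
Hence the $L^2$ norm of $n^{-2}\sum_{i\ne j}U_iV_j$ is at most $\sqrt2\,BL/n$.

\emph{Step 3: the diagonal part of $W$.} We have
\[
U_1V_1=\varepsilon_1\ell_1A_0^{-1/2}k_{x_1}-A_0^{-1/2}TV_1,\qquad
\nor{U_1V_1}\le B(L^{3/2}+L^{1/2})\le2BL^{3/2}.
\]
The mean of this vector obeys a better bound. Its second summand is centered, so for every unit vector $u$,
\[
|\scal u{\E\,U_1V_1}|\le BL\,\E\big|\scal{A_0^{-1/2}u}{k_{x_1}}\big|
\le BL\scal u{A_0^{-1/2}TA_0^{-1/2}u}^{1/2}\le BL .
\]
Separating mean and fluctuation, the $L^2$ norm of $n^{-2}\sum_iU_iV_i$ is at most $BL/n+2B(L/n)^{3/2}\le3BL/n$. Together with Step 2, this gives
\begin{equation}\label{eq:W}
(\E\nor W^2)^{1/2}\le\frac{5B\kappa_1^2}{n\lambda}.
\end{equation}

\emph{Step 4: conclusion.} We use \cite[Lemma 3.6]{RCR}, rescaled by $\kappa_1$. It states that if $\frac{9\kappa_1^2}n\log\frac n\delta\le\lambda\le\nor T$, then $\nor{A^{-1/2}A_0^{1/2}}\le\sqrt2$ with probability at least $1-\delta$. Under \eqref{eq:T1} it applies with $\delta=1/n$ for large $n$. The vector $\zeta-\zeta_0$ lies in the range of $Q$. So \eqref{eq:cs} and \eqref{eq:res}--\eqref{eq:W} give
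\[
\nor{\Dh_a\zeta}_n\le O_P\Big(\frac1{\sqrt{n\lambda}}\Big)+\tilde\sigma_a\,O_P\Big(\frac1{n\lambda^{3/2}}\Big).
\]
Under \eqref{eq:T1}, $(n\lambda)^{-1/2}=O(n^{-1/6})$ and $(n\lambda^{3/2})^{-1}=O(1)$.
\end{proof}

\paragraph{Proofs of the selection properties.}

\begin{proof}[Proof of sufficiency in Theorems \ref{th:main} and \ref{th:well}]
By \eqref{eq:dec}, \eqref{eq:cs} and Lemmas \ref{lem:kkt}--\ref{lem:noise},
\begin{equation}\label{eq:key}
\nor{\Dh_aQ(\fh-\fd)}_n\le\nor{\Dh_a\zeta}_n+\tilde\sigma_a\Big(\nor\fd+\frac{d\kappa_2}{2\nu}\Big)=O_P(\tilde\sigma_a+n^{-1/6})=o_P(1).
\end{equation}

It remains to treat the component in $N$. Adding an element of $N$ to a function changes neither its risk nor, almost surely, its empirical risk. Hence $P\fh$ and $P\fd$ minimize over $h\in N$, respectively,
\[
\hat J(h)=\Oh(Q\fh+h)+\nu\nor h^2\qquad\text{and}\qquad J(h)=\Omega(Q\fd+h)+\nu\nor h^2 .
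\]
Since $P\fb=0$, both minimizers have norm at most $r=\max\{\nor\fd,d\kappa_2/(2\nu)\}$. By strong convexity, each of $J(P\fh)-J(P\fd)$ and $\hat J(P\fd)-\hat J(P\fh)$ is at least $\nu\nor{P(\fh-\fd)}^2$. As in \cite[Theorem 2]{RVMSV}, the inequality $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$ gives $|\Oh(f)-\Omega(f)|\le\nor f\sum_a\nor{\hat C_a-C_a}^{1/2}$. Adding the two convexity bounds, we obtain
\[
\nu\nor{P(\fh-\fd)}^2\le\sup_{h\in N,\ \nor h\le r}|\hat J(h)-J(h)|
\le\Oh\big(Q(\fh-\fd)\big)+2r\sum_a\nor{\hat C_a-C_a}^{1/2}.
\]
The right side is $o_P(1)$ by \eqref{eq:key}. Since $\nor{\Dh_a}\le\kappa_2$, statement (b) follows.

For any given problem, (b) implies (c). Indeed, for $a\in R_\rho$ the law of large numbers gives $\nor{\Dh_a\fd}_n\to\nor{\partial_a\fd}_{L^2(\marg)}>0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{th:exact}]
Let $t_a=\hat\sigma_a+n^{-1/6}$. By \eqref{eq:a5}, Lemma \ref{lem:van} and \eqref{eq:key}, we have $t_a=o_P(1)$ and $\nor{\Dh_a(\fh-\fd)}_n=O_P(t_a)$. If $a\in R_\rho$, the squared score tends to a positive constant, so $\PP(a\in\tilde R)\to1$. If $a\notin R_\rho$, then $\Dh_a\fd=0$ almost surely. In that case $\nor{\Dh_a\fh}_n^2/t_a=O_P(t_a)=o_P(1)$, so $\PP(a\in\tilde R)\to0$.
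\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Let $\Delta=\fh-\fd$. Almost surely, $\Dh_a\fd=0$ for all $a\notin R_\rho$. The subgradient inequality then gives
\[
2\nu\scal{\hat g}\Delta\ge\Oh(\fh)-\Oh(\fd)\ge-\sum_{a\in R_\rho}\nor{\Dh_a\Delta}_n\ge-|R_\rho|\kappa_2\nor\Delta .
\]
By \eqref{eq:dec}, $\Pi^{-1}\Delta=\xi/\lambda-\fd-\hat g$. We take the scalar product with $\Delta$ and use $\nor\Delta\le\nor{\Pi^{-1/2}\Delta}$ to get
\[
\nor{\Pi^{-1/2}\Delta}\le\frac{\nor\xi}\lambda+\nor\fd+\frac{|R_\rho|\kappa_2}{2\nu}.
\]
Now $\E\nor\xi\le B\kappa_1/\sqrt n$, and replacing one observation changes $\nor\xi$ by at most $2B\kappa_1/n$. By McDiarmid's inequality, the right side is at most $\Gamma$ with probability at least $1-\eta$. The second bound in \eqref{eq:cs} concludes the proof.
\end{proof}

\paragraph{Targets outside the hypothesis space.}
We now drop A4. We need an auxiliary fact about ridge regression, which we prove by the leave-one-out technique of \cite{Zhang,MR}.

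\begin{lemma}\label{lem:loo}
Under A1--A3 and \eqref{eq:T2}, $\E\nor{\fb-f_\hh}^2_{L^2(\marg)}\to0$ and $\lambda\,\E\nor\fb^2\to0$.
\end{lemma}

\begin{proof}
We may assume $n\lambda\ge c>0$. Draw one more observation $(x_0,y_0)$. Let $f^+$ minimize $\sum_{i=0}^n(y_i-f(x_i))^2+n\lambda\nor f^2$, and put $r=y_0-f^+(x_0)$. The normal equations give
\begin{equation}\label{eq:loo}
f^+=\fb+\frac r{n\lambda}\Pi k_{x_0},\qquad y_0-\fb(x_0)=(1+h)r,\qquad h=\frac{\scal{k_{x_0}}{\Pi k_{x_0}}}{n\lambda}\le\frac{\kappa_1^2}c .
\end{equation}
Since $k_{x_0}=Qk_{x_0}$ almost surely, Lemma \ref{lem:van}, applied conditionally on $x_0$, shows that $h\to0$ in probability.

By optimality and exchangeability, $\E r^2+\frac\lambda2\E\nor{f^+}^2\le\err(f)+\lambda\nor f^2$ for every $f\in\hh$. With $\err_*=\inf_\hh\err$, it follows that
\begin{equation}\label{eq:up}
\E r^2+\tfrac\lambda2\E\nor{f^+}^2\le\err_*+o(1).
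\end{equation}
Let $\varepsilon=y_0-f_\hh(x_0)$ and $\Delta=f_\hh(x_0)-\fb(x_0)$. Then $\E\varepsilon^2=\err_*$ and $\E\,\varepsilon\Delta=0$. The weight $w=(1+h)^{-2}$ lies in $[w_0,1]$, where $w_0=(1+\kappa_1^2/c)^{-2}$. Therefore
\begin{align*}
\E r^2=\E\,w(\varepsilon+\Delta)^2&=\err_*-\E(1-w)\varepsilon^2-2\E(1-w)\varepsilon\Delta+\E\,w\Delta^2\\
&\ge\err_*-(1+2/w_0)\,\E(1-w)\varepsilon^2+\tfrac{w_0}2\E\Delta^2 .
\end{align*}
By dominated convergence, $\E(1-w)\varepsilon^2\to0$. Comparison with \eqref{eq:up} gives $\E\Delta^2\to0$ and $\lambda\E\nor{f^+}^2\to0$. Finally, $\nor{f^+-\fb}\le|r|\kappa_1/c$ by \eqref{eq:loo}, and $\E r^2$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:out}]
We have $\nor{\fh-\fb}_{L^2(\marg)}\le\kappa_1\nor{Q(\fh-\fb)}$. Lemmas \ref{lem:kkt}, \ref{lem:van} and \ref{lem:loo} therefore show that $\fh\to f_\hh$ in $L^2(\marg)$ in probability, and that $\nor\fh=o_P(\lambda^{-1/2})=o_P(\sqrt n)$.

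Choose $\chi\in C_c^\infty(U)$ with $\beta=-\int_Uf_\hh\,\partial_a\chi\,dx\ne0$. Lebesgue measure on $U$ has a bounded density $q$ with respect to $\marg$. Let $u=\E[(\chi q)(x)\psi_{a,x}]$, and let $\hat u$ be the corresponding sample average. Then $\nor{\hat u-u}=O_P(n^{-1/2})$. Integrating by parts,
\[
\scal{\hat u}\fh=\scal u\fh+o_P(1)=-\int_U\fh\,\partial_a\chi\,dx+o_P(1)=\beta+o_P(1).
\]
Since $|\scal{\hat u}\fh|\le\nor{\chi q}_\infty\nor{\Dh_a\fh}_n$, we may take $\gamma=|\beta|/(2\nor{\chi q}_\infty)$. Under A5, the threshold in \eqref{eq:rule} tends to zero in probability by \eqref{eq:a5} and Lemma \ref{lem:van}.
\end{proof}

\section{Proofs of Section \ref{sec:cons}: Negative Results}\label{app:lower}

We use a gliding hump construction, of the kind familiar from slow rate theorems \cite[Chapter 7]{DGL}. One distribution is assembled from pieces, each of which acts at its own sample size.

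\paragraph{A family of problems.}
Let $G$ be a separable Hilbert space. Let $(\phi_j)$ and $(\psi_j)$ be bounded families in $G$, indexed by a set of nonnegative integers called \emph{sites}. We assume that the \emph{features} $\phi_j$ have dense span. Fix $\chi\in C_c^\infty((-\frac12,\frac12))$ equal to $1$ near $0$. On $\X=\R\times[-1,1]$ define
\[
\Phi(x)=\sum_j\chi(x^1-j)\,(\phi_j+x^2\psi_j),\qquad k(x,x')=\scal{\Phi(x)}{\Phi(x')}_G ,
\]
where $x^1,x^2$ are the coordinates of $x$. This kernel is $C^\infty$ and satisfies A1 and A2. The map $w\mapsto\scal w{\Phi(\cdot)}$ identifies $G$ isometrically with $\hh$.

We place site $j$ at the point $(j,0)$. There we have $f=\scal f{\phi_j}$, $\partial_1f=0$ and $\partial_2f=\scal f{\psi_j}$. If every site has positive mass, then $N=\{0\}$ and A5 holds. Except in Remark \ref{rem:dens}, the marginal is carried by the sites and all the $\psi_j$ equal one vector $\psi$. In that case
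\[
\Oh(f)=\Omega(f)=|\scal f\psi|,
\]
and $f$ depends on $x^2$ if and only if $\scal f\psi\ne0$. For $\psi\neq0$ we have
\begin{equation}\label{eq:dead}
|\scal\fb\psi|\le\frac{\scal\psi{\Pi\psi}}{2\nu}\quad\Longrightarrow\quad 2\notin\hat R .
\end{equation}
To see this, let $t=\scal\fb\psi/\scal\psi{\Pi\psi}$ and $f=\fb-t\Pi\psi$. Then $\scal f\psi=0$ and $|2\nu t|\le1$, so $2\nu t\psi\in\partial\Oh(f)$. Lemma \ref{lem:kkt} gives $f=\fh$.

\paragraph{Blocks.}
A \emph{block of mass $p$} consists of a finite dimensional Euclidean space, a unit vector $e$ in it, and finitely many sites. The sites have positive masses summing to $p$, labels in $[-1,1]$, and features of norm at most $2$ that span the space. We require that the mean of $y\phi$ over the block be zero.

Each of $n$ observations falls outside the block with probability $1-p$. The \emph{ridge solution} of the block is the minimizer $w$ of
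\[
\sum_{i:\ x_i\text{ in the block}}(y_i-\scal w{\phi_{x_i}})^2+n\lambda\nor w^2 .
\]
Its law depends only on the block, $n$ and $\lambda$. For a fixed block, $w\to0$ in probability as $n\to\infty$. This follows from the law of large numbers, since the covariance matrix of the block is invertible. A block adapted to $n$ behaves differently.

\begin{lemma}\label{lem:block}
Fix $p\in(0,1)$ and $b>0$. Let $n\to\infty$ along a subsequence on which $\lambda\to0$.
\begin{enumerate}
\item[(i)] If $n\lambda^{3/2}\to0$, there are blocks of mass $p$, depending on $n$, such that $\scal we\to-b$ in probability.
\item[(ii)] If $n\lambda\to0$, then for large $n$ there is a block of mass $p$, with centered labels at every site, such that $\PP(\scal we=-b)\ge1/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $e,u_1,\dots,u_{n^3}$ be an orthonormal basis, and let $\alpha\in(0,1]$. One site has feature $\sqrt\lambda\,e$, label $-\alpha$ and mass $p/2$. The other $2n^3$ sites have features $\sqrt\lambda\,e\pm u_l$, label $\alpha$ and mass $p/(4n^3)$ each. The mean of $y\phi$ is zero.

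Let $n_-$ and $n_+$ count the observations in the block with labels $-\alpha$ and $\alpha$. With probability at least $1-1/n$, no index $l$ is observed twice. On this event each positive observation has a coefficient of its own, which we eliminate using
\[
\min_t\{(s-t)^2+n\lambda t^2\}=\omega s^2,\qquad\omega=\frac{n\lambda}{1+n\lambda}.
\]
Thus $\theta=\scal we$ minimizes $n_-(\alpha+\sqrt\lambda\,\theta)^2+\omega n_+(\alpha-\sqrt\lambda\,\theta)^2+n\lambda\theta^2$, and so
\[
\theta=\frac\alpha{\sqrt\lambda}\cdot\frac{\omega n_+-n_-}{\omega n_++n_-+n}.
\]
We have $n_\pm=np/2+O_P(\sqrt n)$. Moreover $(1+n\lambda)/\sqrt n\to0$, because $\lambda=o(n^{-2/3})$. Hence
\[
\omega n_+-n_-=-\frac{np}{2(1+n\lambda)}(1+o_P(1)).
\]
It follows that
\[
\theta=-\alpha b_n(1+o_P(1)),\qquad b_n=\frac p{(\sqrt\lambda+n\lambda^{3/2})(2+p(1+\omega))}\to\infty ,
\]
where the $o_P(1)$ term does not depend on $\alpha$. For large $n$ we may choose $\alpha=b/b_n$.

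(ii) The space is $\R e$. One site has mass $1/n$, feature $\sqrt{n\lambda}\,e$, and label $\pm2b\sqrt{n\lambda}$ with equal probabilities. A second site has the remaining mass, feature $0$ and label $0$. With probability $\frac12(1-\frac1n)^{n-1}\ge1/6$, the first site is observed exactly once and its label is negative. In that event $\scal we=-2bn\lambda/(2n\lambda)=-b$.
\end{proof}

\begin{proof}[Proof of necessity in Theorems \ref{th:main}, \ref{th:well} and \ref{th:exact}]
All the problems built here satisfy A5, and $\tilde R\subseteq\hat R$. It therefore suffices to prove the last assertions of Theorems \ref{th:main} and \ref{th:well}.

Suppose first that $\tau_n\ge c>0$ along a subsequence. Take $G=\R$ and a single site, with $\phi_0=\psi=1$ and label $c/2$. This problem is well specified and $2\in R_\rho$. The functional in \eqref{eq:est} is $(c/2-w)^2+\tau_n(|w|+\nu w^2)$. Along the subsequence its minimizer is $0$, so $\hat R=\emptyset$.

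Now let $\tau_n\to0$. If \eqref{eq:T1} fails we use part (i) of Lemma \ref{lem:block}, and for Theorem \ref{th:well} we use part (ii). All sample sizes are taken from the corresponding subsequence.

\emph{The problem.} We shall choose blocks with spaces $G_m$, unit vectors $e_m$ and masses $p_m$, for $m\ge1$, such that $\sum_mp_m\le1/2$. Given these, put
\[
G=\R e_0\oplus\bigoplus_{m\ge1}G_m,\qquad\psi=\sum_{m\ge0}2^{-m}e_m ,
\]
where $e_0$ is a unit vector. Site $0$ has feature $e_0$, label $1$ and the remaining mass, which is at least $1/2$. The sites of the blocks are numbered by the positive integers. The vector $e_0$ solves the normal equations, so A4 holds and $\fd=e_0$. Since $\scal\fd\psi=1$, variable $2$ is relevant. In case (ii) the problem is well specified.

The operator $\Th$ is block diagonal. Hence $\fb=\sum_{m\ge0}w_m$, where $w_m$ is the ridge solution of block $m$ for $m\geq1$. Here $w_0=\hat p_0e_0/(\hat p_0+\lambda)$, and $\hat p_0$ is the empirical mass of site $0$.

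\emph{The induction.} Let $n_0=1$. Given $n_{m-1}$ and the first $m-1$ blocks, set
\[
p_m=\frac{2^{-m-1}}{n_{m-1}},\qquad\delta_m=\frac{4^{-m-1}}{2\nu}.
\]
Choose $n_m>n_{m-1}$ and block $m$ so that the following hold at sample size $n_m$.
\begin{enumerate}
\item With probability at least $1-2^{-m}$, we have $\nor{w_0-e_0}+\sum_{1\le j<m}\nor{w_j}\le\delta_m/2$.
\item We have $|2^{-m}\scal{w_m}{e_m}+1|\le\delta_m/2$, with probability at least $1-2^{-m}$ in case (i) and at least $1/6$ in case (ii).
\end{enumerate}
The first requirement holds for all large $n_m$, whatever the later choices. Indeed, the earlier blocks are fixed, and $w_0\to e_0$ in probability uniformly over masses of site $0$ in $[1/2,1]$. The second requirement is Lemma \ref{lem:block} with $p=p_m$ and $b=2^m$.

\emph{Conclusion.} At sample size $n_m$, some block $j>m$ is observed with probability at most $n_m\sum_{j>m}p_j\le2^{-m-1}$. Suppose that none is observed and that both events above occur. Then $w_j=0$ for $j>m$, so $|\scal\fb\psi|\le\delta_m$. Also $\Pi$ is block diagonal and equals the identity on $G_{m+1}$, so $\scal\psi{\Pi\psi}\ge4^{-m-1}=2\nu\delta_m$. By \eqref{eq:dead}, $2\notin\hat R$. The probability of this outcome is at least $1-3\cdot2^{-m}$ in case (i), and at least $1/6-2\cdot2^{-m}$ in case (ii).
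\end{proof}

\begin{remark}\label{rem:dens}\normalfont
Atoms are not needed for the failure of statement (b) or of exact recovery. In case (i), take instead $\psi_0=0$, take $\psi_j=e_m$ on block $m$, and apply Lemma \ref{lem:block} with $b=m/\sqrt{p_m}$. After choosing $n_m$ large, spread each site uniformly over a small square centered at it, independently of the label. The marginal now has a density. By symmetry of the squares we still have $\fd=e_0$, which no longer depends on $x^2$.

The ridge solution is continuous in the features. So if the squares of block $m$ are small enough, $\nor{\Dh_2\fb}_n\ge m/2$ with probability at least $1-2^{-m}$ at $n=n_m$. Since $\nor{\fh-\fb}$ is bounded, the score of the irrelevant variable $2$ diverges along $(n_m)$, while its threshold is at most $\kappa_2+1$. Finally, in the one-site example for $\tau_n\not\to0$, spread the site in the same way and use the label $c/4$. Then $\fd\ne0$, while $\fh=0$ whenever $\tau_n\ge c$.
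\end{remark}

\begin{proof}[Proof of Theorem \ref{th:imp}]
Let $G=\ell^2$, with basis $(e_j)_{j\ge1}$. Put $\phi_0=0$, $\phi_j=e_j$ for $j\ge1$, and $\psi=\sum_{j\ge1}2^{-j}e_j$. This fixes the kernel. Give site $j$ the deterministic label $\theta_j$, where
\[
\theta_0=0,\qquad\theta_1=\frac1{2\nu},\qquad\theta_j=-\frac{3\cdot2^{-j}}\nu\quad(j\ge2).
\]
Then $\sum_{j=1}^m2^{-j}\theta_j=4^{-m}/\nu$ for every $m\ge1$.

Let $n_0=1$. Given $n_{m-1}$, put $p_m=2^{-m-1}/n_{m-1}$. Let $\rho^{(m)}$ give mass $p_j$ to site $j$ for $1\le j\le m$, and the remaining mass to site $0$. This problem is well specified, and its space $N$ is the closed span of $\{e_j:j>m\}$. Its target is $\fd=\sum_{j=1}^m\theta_je_j+h$, where $h\in N$ minimizes $|4^{-m}/\nu+\scal h\psi|+\nu\nor h^2$. Optimality gives $h=-tP\psi/(2\nu)$ with $|t|\le1$. Consequently
\[
|\scal h\psi|\le\frac{\nor{P\psi}^2}{2\nu}=\frac{4^{-m}}{6\nu}<\frac{4^{-m}}\nu ,
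\]
and variable $2$ is relevant for $\rho^{(m)}$. By hypothesis, we can choose $n_m>n_{m-1}$ such that $2\in S_{n_m}$ with probability at least $1-2^{-m}$ under $\rho^{(m)}$.

Let $\rho$ give mass $p_j$ to every site $j\ge1$, and the remaining mass to site $0$. This problem is well specified and satisfies A5. Its target $\fd=\sum_{j\ge1}\theta_je_j$ has $\scal\fd\psi=0$, so $2\notin R_\rho$. The laws of $n_m$ observations from $\rho$ and from $\rho^{(m)}$ differ in total variation by at most $n_m\sum_{j>m}p_j\le2^{-m-1}$. Hence $\PP(2\in S_{n_m})\to1$ under $\rho$.
\end{proof}

\end{document}
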